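\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{No Overshoot, No Spikes:\\ A Short Proof of the Right Stability Boundary of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Chen and Liu study Adam on \(L(x)=k|x|^n\) with \(n>2\) and \(\beta_1>\frac12\). They show that when \(\beta_1\beta_2^{-n/[2(n-2)]}<1\), the nonzero fixed points of a rescaled recurrence are locally attracting, and the trajectories they attract stop spiking. We give a simpler proof for the same parameters. The absence of spikes follows from one convexity inequality applied to one update, with no asymptotic analysis. The argument covers every trajectory that eventually stays on one side of the minimizer. Local attraction follows from an exact change of variables in which the Jacobian can be read off directly. An explicit periodic orbit shows that the conclusion cannot hold for all trajectories.
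\end{abstract}

\section{Introduction}\label{sec:intro}

Training with Adam \citep{kingma2015} is often interrupted by sudden increases in the loss. One cause is that the preconditioned curvature rises above the Edge-of-Stability (EoS) threshold \citep{cohen2022,bai2025}. Near a degenerate minimum, two effects compete. The second moment decays, which enlarges the effective learning rate, while the curvature also decays, which enlarges the learning rate that the loss can tolerate.

The right-boundary theorem of \citet[Theorem~3]{tang2026} describes this competition for \(L(x)=k|x|^n\). It concerns trajectories attracted to the fixed points of a rescaled recurrence, and its proof has five steps. It establishes the asymptotic decay of the second moment, derives a limiting recurrence, estimates the stability ratio at the fixed points, checks the Jury conditions, and transfers stability back to the time-dependent dynamics. For even \(n\), \citet{bai2026} had obtained the same stability boundary by linearizing a normalized form of Adam.

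\textbf{We show that the absence of spikes depends only on the signs of the iterates.} Momentum that points toward the minimizer can only lengthen a step. If the step still does not pass the minimizer, then the effective learning rate must be small relative to the curvature at the landing point. This keeps the next iterate below the EoS threshold.

The paper has three parts. First, this observation gives the no-spike conclusion without any of the five steps, and under a weaker hypothesis on the trajectory. Second, we prove that the fixed points attract, by one short linearization. Here we follow the strategy of \citet{bai2026} in simpler coordinates. Third, we show by example that some hypothesis on the trajectory is necessary. The complete proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}, and it uses no result from either paper.

\section{One-dimensional model and its right boundary}\label{sec:model}

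As in the original theorem, we drop \(\epsilon\) and the bias corrections. Fix \(\eta>0\) and \(\beta_1,\beta_2\in(0,1)\). From any state \((x_0,m_0,v_0)\) with \(v_0>0\), and with \(g_t=L'(x_t)\), Adam iterates
\begin{equation}\label{eq:adam}
x_{t+1}=x_t-\frac{\eta m_t}{\sqrt{v_t}},\qquad
m_{t+1}=\beta_1m_t+(1-\beta_1)g_{t+1},\qquad
v_{t+1}=\beta_2v_t+(1-\beta_2)g_{t+1}^2 .
\end{equation}
The \emph{stability ratio} is the effective learning rate divided by the critical one,
\begin{equation}\label{eq:S}
S_t=\frac{\eta(1-\beta_1)L''(x_t)}{2(1+\beta_1)\sqrt{v_t}} .
\end{equation}
Following \citet[Appendix~A.2]{tang2026}, a trajectory ceases to have EoS-triggered spikes if \(S_t<1\) for all large \(t\). We begin with a bound that involves a single update.

\begin{lemma}[A step without overshoot]\label{lem:step}
Let \(L\) be \(C^2\), with \(L'(0)=0\) and with \(L''\) positive and nondecreasing on \((0,\infty)\). If \(m_{t-1}\geq0\) and \(x_t,x_{t+1}>0\), then
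\[
S_{t+1}\leq\frac{1}{2(1+\beta_1)\sqrt{\beta_2}} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. From now on \(L(x)=k|x|^n\), with \(k>0\) and real \(n>2\). Put
\[
q=\beta_2^{1/[2(n-2)]},\qquad b=\beta_1q^{-n}=\beta_1\beta_2^{-n/[2(n-2)]} .
\]
Call a trajectory \emph{attracted} if the rescaled iterate \(x_t/q^t\) has a finite nonzero limit. When \(x_t\neq0\), we describe the state by
\begin{equation}\label{eq:coords}
z_t=(r_t,s_t,x_t),\qquad
r_t=\frac{x_{t+1}}{x_t},\qquad
s_t=\frac{\eta(1-\beta_1)g_t}{x_t\sqrt{v_t}} .
\end{equation}

\begin{theorem}[Right boundary]\label{thm:main}
Let \(n>2\), \(\frac12<\beta_1<1\), \(0<\beta_2<1\), and \(b<1\).
\begin{enumerate}
\item[(a)] Every attracted trajectory has \(S_t<\frac23\) for all large \(t\), and so ceases to have EoS-triggered spikes. The same holds for every trajectory whose iterates are eventually all positive or all negative.
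\item[(b)] Let \(s_*=(1-q)(1-bq)\). The point \(z_*=(q,s_*,0)\) has an open neighborhood \(U\) such that every trajectory with \(z_T\in U\) for some \(T\) is attracted and satisfies \(z_t\to z_*\). The initial states of these trajectories form a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), the momentum eventually takes the sign of the iterates, and Lemma~\ref{lem:step} then applies at every step. Its bound is below \(\frac23\) because \(\sqrt{\beta_2}>\beta_1>\frac12\). For (b), the update of \(z_t\) is a smooth time-independent map that fixes \(z_*\). Its Jacobian there consists of the scalar \(q\) and a \(2\times2\) block with determinant \(b\) and trace between \(b\) and \(1+b\). All eigenvalues therefore lie in the open unit disk. The full argument is in Appendix~\ref{app:theorem}.
\end{proof}

Part (a) contains the theorem of \citet{tang2026}, and part (b) is the local attraction established in their proof. Appendix~\ref{app:dictionary} translates between the two notations.

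The determinant also locates the boundary. It equals \(b\) whether or not \(b<1\), so for \(b\geq1\) some eigenvalue has modulus at least \(\sqrt b\geq1\). \textbf{Strict linear stability is therefore lost exactly at \(b=1\)}, that is, on the curve
\[
1-\beta_2=1-\beta_1^{2(n-2)/n}=\frac{2(n-2)}{n}(1-\beta_1)+O\bigl((1-\beta_1)^2\bigr).
\]

\section{Threshold crossings inside the stable region}\label{sec:cycle}

The displayed statement in \citet{tang2026} says only ``trajectories''. The restriction to attracted trajectories appears in the text that introduces the statement and in its proof. The next example, which the proof of Theorem~\ref{thm:main} does not use, shows that \textbf{a restriction is needed even at Adam's default momentum parameters.}

\begin{proposition}[A four-cycle that crosses the threshold]\label{prop:cycle}
Let \(n=4\) and \((\beta_1,\beta_2)=(0.9,0.999)\), so that \(b=\beta_1/\beta_2<1\). For all \(k,\eta>0\), the recurrence \eqref{eq:adam} has an orbit of period four with \(S_t>1.4\) for even \(t\) and \(S_t<0.02\) for odd \(t\).
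\end{proposition}

\begin{proof}[Proof sketch]
Prescribe the positions \(A,-\theta A,-A,\theta A\) and solve the linear recurrences for the two moments. One position update determines \(A\). The other is a scalar equation with a root \(\theta\in(0,0.1)\). The computation is in Appendix~\ref{app:cycle}.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

The right-boundary theorem separates into two independent facts. A trajectory that stops overshooting stops spiking, by convexity of the gradient on the positive half-line. When \(b<1\), an open set of trajectories does stop overshooting, because a fixed point of the exact dynamics attracts them.

We leave two questions open.
\begin{enumerate}
\item For which starting points and parameters does Adam with zero-initialized moments eventually stay on one side of the minimizer?
\item Lemma~\ref{lem:step} does not use homogeneity of the loss. Does it have a directional version in higher dimensions, for example along the core--wall slices measured by \citet{tang2026}?
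\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{The right boundary.}
The theorem for real \(n>2\) and its formulation through \(S_t\) are due to \citet{tang2026}. The characteristic polynomial in Appendix~\ref{app:theorem} agrees with theirs. The rate \(q\) and the condition \(b<1\) appear earlier in \citet[Theorem~4.1]{bai2026}, for even \(n\geq4\). From that work we take the idea of keeping \(x_t\) as the third coordinate of an exact autonomous system, and our \(s_t\) is a constant multiple of their effective curvature. Their remaining coordinate is \(m_t/g_t\), which gives Jacobian entries built from several fractional powers of \(\beta_2\). Using \(r_t\) instead reduces the four entries to \(b-\kappa\), \(-1\), \(\kappa\) and \(1\), for one number \(\kappa\in(0,1)\).

\paragraph{Trajectories without overshoot.}
The closest precedent that we know for Lemma~\ref{lem:step} is the momentum-free analysis of \citet[Section~5.3]{bai2026}. They study the scalar map \(u\mapsto\gamma u(1-u)^{n-2}\) and prove convergence of RMSProp when its first step does not overshoot. Our lemma allows momentum and any loss with monotone curvature. The convexity inequality behind it is classical, and is familiar from the monotone convergence of Newton's method.

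\paragraph{Edge of Stability and cycles.}
The threshold in \eqref{eq:S} comes from \citet{cohen2022}, and \citet{bai2025} connect its violation to loss spikes. On quadratic losses, \citet{bock2019} study two-cycles of Adam, and \citet{fong2026} construct four-cycles that stay below the threshold. Proposition~\ref{prop:cycle} is an example of the same kind for a quartic loss, with repeated crossings.

\begin{thebibliography}{9}

\bibitem[Bai et~al.(2025)]{bai2025}
Z.~Bai, Z.~Zhou, J.~Zhao, X.~Li, Z.~Li, F.~Xiong, H.~Yang, Y.~Zhang, and Z.-Q.~J. Xu.
Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2025.

\bibitem[Bai et~al.(2026)]{bai2026}
Z.~Bai, J.~Zhao, Z.~Zhou, Z.-Q.~J. Xu, and Y.~Zhang.
Towards understanding Adam convergence on highly degenerate polynomials. In \emph{ICML}, 2026. arXiv:2603.09581.

\bibitem[Bock and Wei{\ss}(2019)]{bock2019}
S.~Bock and M.~Wei{\ss}.
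Non-convergence and limit cycles in the Adam optimizer. In \emph{ICANN}, 2019.

\bibitem[Cohen et~al.(2022)]{cohen2022}
J.~M. Cohen et~al.
Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

\bibitem[Fong and Yang(2026)]{fong2026}
Y.~Fong and H.~Yang.
Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Ortega and Rheinboldt(1970)]{ortega1970}
J.~M. Ortega and W.~C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem[Tang et~al.(2026)]{tang2026}
G.~Tang, H.~Chen, and Z.~Liu.
Beyond quadratic loss: The stability phase diagram of Adam. arXiv:2609.18314, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

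\subsection{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

\begin{proof}
Since \(m_{t-1}\geq0\), we have \(m_t\geq(1-\beta_1)g_t>0\). Hence \(0<x_{t+1}<x_t\), and
\[
g_t=\int_0^{x_t}L''(x)\,\mathrm dx
\;\geq\;(x_t-x_{t+1})\,L''(x_{t+1})
\;\geq\;\frac{\eta(1-\beta_1)g_t}{\sqrt{v_t}}\,L''(x_{t+1}).
\]
Cancelling \(g_t\) gives \(\eta(1-\beta_1)L''(x_{t+1})\leq\sqrt{v_t}\leq\sqrt{v_{t+1}/\beta_2}\), which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}[Proof of (a)]
An attracted trajectory eventually has the sign of its rescaled limit. By the symmetry \((x,m)\mapsto(-x,-m)\), it suffices to treat the case \(x_t>0\) for all \(t\geq T\).

If \(m_t<0\) for all \(t\geq T\), then \(x_t\) increases, so \(g_t\geq g_T>0\). The moving average then has \(\liminf m_t\geq g_T>0\), a contradiction. Thus \(m_t\geq0\) at some time \(t\geq T\), and this persists because the gradients are positive.

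Lemma~\ref{lem:step} now applies at every later step. Since \(b<1\), we have \(\frac12<\beta_1<q^n<q^{n-2}=\sqrt{\beta_2}\). Hence, for all large \(t\),
\[
S_t\leq\frac1{2(1+\beta_1)\sqrt{\beta_2}}<\frac23 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Write \(z_t=(r,s,x)\), \(z_{t+1}=(r',s',x')\), and \(\rho=\sqrt{v_t/v_{t+1}}\). If \(r>0\), then \(g_{t+1}=r^{n-1}g_t\), and \eqref{eq:adam} becomes
\[
x'=rx,\qquad
s'=\rho r^{n-2}s,\qquad
1-r'=\beta_1\rho\Bigl(\frac1r-1\Bigr)+s',\qquad
\rho^{-2}=\beta_2+(1-\beta_2)\Bigl(\frac{r^{n-1}sx}{\eta(1-\beta_1)}\Bigr)^2 .
\]
The third identity is the update of \(m\) multiplied by \(\eta/(x_{t+1}\sqrt{v_{t+1}})\), and the fourth is the update of \(v\) divided by \(v_t\). These formulas define a smooth map \(F\) on \(\{r>0\}\), including the plane \(x=0\), with \(z_{t+1}=F(z_t)\).

On that plane \(\rho=q^{2-n}\), so \(\beta_1\rho=bq^2\), and all first derivatives of \(\rho\) vanish. Therefore \(F(z_*)=z_*\) and
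\[
DF(z_*)=\begin{pmatrix}b-\kappa&-1&0\\ \kappa&1&0\\ 0&0&q\end{pmatrix},
\qquad \kappa=\frac{(n-2)s_*}{q}.
\]
Bernoulli's inequality gives \(0<\kappa<n(q^{-1}-1)\leq q^{-n}-1=b/\beta_1-1<1\). The eigenvalues are \(q\) and the roots of
\[
\lambda^2-(1+b-\kappa)\lambda+b=(\lambda-1)(\lambda-b)+\kappa\lambda .
\]
The left side is positive for \(\lambda\leq0\) and the right side is positive for \(\lambda\geq1\), so real roots lie in \((0,1)\). Nonreal roots have modulus \(\sqrt b<1\).

A matrix with spectral radius below one has operator norm below one in a suitable norm. In that norm \(F\) contracts a small open ball \(U\subset\{r>0,\ s>0\}\) centered at \(z_*\). (This is the standard argument for Ostrowski's theorem; see \citealp[Section~10.1]{ortega1970}.) If \(z_T\in U\), then \(z_t\to z_*\) geometrically. In particular \(\sum_{t\geq T}|r_t-q|<\infty\), so
\[
\frac{x_t}{q^t}=\frac{x_T}{q^T}\prod_{j=T}^{t-1}\frac{r_j}{q}
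\]
has a finite nonzero limit.

Entering \(U\) is an open condition on the initial state. It is met by some initial states, since for any \(z_0\in U\) with \(x_0\neq0\) we can solve \eqref{eq:coords} for \(v_0>0\) and then for \(m_0\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

\begin{proof}
For \(A>0\) and \(0<\theta<1\), put \(G=4kA^3\) and \(p=\theta^3\), and define
\begin{align*}
x_0&=A, & m_0&=\frac{(1-\beta_1)(1+\beta_1p)}{1+\beta_1^2}\,G, & v_0&=\frac{1+\beta_2p^2}{1+\beta_2}\,G^2,\\
x_1&=-\theta A, & m_1&=\frac{(1-\beta_1)(\beta_1-p)}{1+\beta_1^2}\,G, & v_1&=\frac{\beta_2+p^2}{1+\beta_2}\,G^2 .
\end{align*}
Extend by \((x_{t+2},m_{t+2},v_{t+2})=(-x_t,-m_t,v_t)\). The gradients are \(G,-pG,-G,pG\), and substitution verifies both moment updates in \eqref{eq:adam}. The position updates reduce to
\begin{equation}\label{eq:cycle}
(1+\theta)A=\frac{\eta m_0}{\sqrt{v_0}},\qquad (1-\theta)A=\frac{\eta m_1}{\sqrt{v_1}} .
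\end{equation}
The right sides do not depend on \(A\). The first equation thus defines \(A>0\), and the second becomes
\[
\frac{1-\theta}{1+\theta}=\frac{\beta_1-p}{1+\beta_1p}\sqrt{\frac{1+\beta_2p^2}{\beta_2+p^2}} .
\]
At \(\theta=0\), the left side is \(1\) and the right side is \(0.9/\sqrt{0.999}<1\). At \(\theta=0.1\), the left side is \(9/11\) and the right side is at least \(0.899/1.0009>9/11\). Hence there is a solution \(\theta\in(0,0.1)\). Using \(L''(A)=3G/A\) and the first equation in \eqref{eq:cycle}, we obtain
\[
S_0=\frac{3(1+\beta_1^2)}{2(1+\beta_1)}\cdot\frac{1+\theta}{1+\beta_1\theta^3}\in(1.4,\,1.6),
\qquad
S_1=\theta^2\sqrt{\frac{v_0}{v_1}}\,S_0\leq\frac{\theta^2S_0}{\sqrt{\beta_2}}<0.02 .
\]
Finally, \(S_{t+2}=S_t\).
\end{proof}

\section{Correspondence with the rescaled recurrence}\label{app:dictionary}

This appendix only compares notation. \citet{tang2026} use \(y_t=x_t/q^t\) and \(V_t=v_t/\beta_2^t\), in terms of which
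\begin{equation}\label{eq:dictionary}
r_t=\frac{q\,y_{t+1}}{y_t},\qquad
s_t=\frac{\eta(1-\beta_1)kn\,|y_t|^{n-2}}{\sqrt{V_t}},\qquad
S_t=\frac{(n-1)s_t}{2(1+\beta_1)} .
\end{equation}
Their nonzero fixed points are defined from \(V_\infty=\lim V_t\), and are the two solutions of
\begin{equation}\label{eq:ystar}
\eta(1-\beta_1)kn\,|y_*|^{n-2}=s_*\sqrt{V_\infty}.
\end{equation}
A trajectory with \(y_t\to y_*\) is attracted in our sense, so Theorem~\ref{thm:main}(a) covers it. The case \(y_t\to0\) is immediate, because \(V_t\geq v_0\) then gives \(S_t\to0\).

Their local statement assumes that two consecutive values \(y_T,y_{T+1}\) are close to \(y_*\) at a sufficiently late time. By \eqref{eq:dictionary} and \(x_T=q^Ty_T\), this puts \(z_T\) in \(U\). Theorem~\ref{thm:main}(b) then shows that \(y_t\) keeps its sign and has a nonzero limit, and that \(s_t\to s_*\). By \eqref{eq:dictionary}, the limit solves \eqref{eq:ystar}, so it is \(y_*\).

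For every trajectory in Theorem~\ref{thm:main}(b), \eqref{eq:dictionary} also shows that \(V_t\) converges, so the self-decay of the second moment follows as a consequence. Their limiting stability ratio is recovered as well:
\[
S_t\longrightarrow\frac{(n-1)(1-q)(1-bq)}{2(1+\beta_1)}<\frac{\ln2}{6},
\]
where we used \((n-1)(1-q)<-\ln q^{n}<\ln2\) and \(bq>\beta_1>\frac12\).

\end{document}
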